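# Curvature-free Convergence of the Riemannian Proximal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Balasubramanian and Ma proved that the Riemannian Proximal Sampler converges geometrically in Kullback–Leibler divergence under a log-Sobolev inequality with constant $\alpha$. Their rate requires a bound $\mathrm{Ric}\ge -K$ and vanishes as $K\to\infty$. We remove the curvature assumption for Lipschitz potentials and for potentials with bounded Hessian. On every complete manifold, accuracy $\varepsilon$ is reached in $\tilde O(\frac{G^2}{\alpha}\log\frac1\varepsilon)$ iterations if the potential is $G$-Lipschitz, with no dependence on the dimension $d$. If the potential is $L$-smooth, $O(\frac{Ld}{\alpha}\log\frac1\varepsilon)$ iterations suffice. Both rates are optimal up to universal constants, including the logarithm hidden in the first and the factor $d$ in the second. In the Lipschitz case we also implement the heat-kernel oracle, from a warm start, using only Brownian increments and function values.

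## 1 Introduction

The task studied here is to draw a sample from a density $\pi\propto e^{-f}$ on a Riemannian manifold $M$. In Euclidean space, the proximal sampler of Lee et al. (2021) does this in a number of iterations logarithmic in the accuracy. Chen et al. (2022) showed that under a log-Sobolev inequality (LSI) with constant $\alpha$, one iteration with step size $\eta$ divides the KL divergence by $(1+\alpha\eta)^2$. Klartag and Ordentlich (2024) studied the underlying data processing inequality for the heat flow.

Guan et al. (2025) carried the algorithm over to manifolds by replacing the Gaussian with the heat kernel. If $\mathrm{Ric}\ge-K$, their main theorem gives
$$H_\pi(\rho_k)\le \frac{H_\pi(\rho_0)}{(1+\alpha\eta_K)^{2k}},\qquad \eta_K=\frac{1-e^{-K\eta}}{K}\asymp\min\{\eta,1/K\}.\tag{1}$$
Their proof propagates the LSI along the heat flow, using a gradient estimate that is equivalent to the Ricci bound. Very negative curvature in one small region is therefore enough to ruin (1). Curvature conditions also enter the analysis of Riemannian Langevin algorithms (Cheng et al., 2022) and the mixing bounds for the geodesic Metropolis walk (Jiang, 2026). By contrast, the Langevin diffusion converges at rate $\alpha$ on any manifold. This leads us to ask:

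> *Does the Riemannian Proximal Sampler need a curvature bound at all?*

For the two standard classes of potentials it does not (Theorem 1). We determine the optimal curvature-free rate for each class, and show that no rate can depend on $\alpha$, $\eta$ and $d$ alone (Theorem 2). Theorem 3 gives a curvature-free implementation of the heat-kernel oracle. We know of no earlier guarantee for this sampler that is free of curvature.

| Assumption besides $\alpha$-LSI | Source | Iterations per unit of $\log(H_\pi(\rho_0)/\varepsilon)$ | Lower bound |
|---|---|---|---|
| $\mathrm{Ric}\ge-K$ | Guan et al. | $(\eta^{-1}+K)/\alpha$ | |
| $f$ is $G$-Lipschitz | Theorems 1(a), 2(a) | $\kappa\log(e\kappa)$, where $\kappa=(\eta^{-1}+G^2)/\alpha$ | $\frac{G^2}{\alpha}\log\frac{G^2}{\alpha}$ |
| $f$ is $L$-smooth | Theorems 1(b), 2(b) | $(\eta^{-1}+Ld)/\alpha$ | $Ld/\alpha$ |

*Table 1: Complexity in KL divergence for $\eta\le1/\alpha$, up to universal constants. Theorem 2 gives the parameter ranges of the lower bounds.*

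## 2 Preliminaries

Throughout, $M$ is complete, connected and without boundary, and $f\in C^\infty(M)$ is normalized so that $\pi=e^{-f}$. Densities and unmarked integrals refer to the volume measure. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We call $f$ $L$-smooth if $\|\nabla^2f\|_{\rm op}\le L$.

We write $H_R(Q)$ for the KL divergence of $Q$ from $R$. The *entropy inequality* is $\mathbb E_Q\xi\le H_R(Q)+\log\mathbb E_Re^\xi$. Set
$$\phi(x,y)=x\log(x/y)-x+y\ \ge(\sqrt x-\sqrt y)^2,\qquad \operatorname{Ent}F=\mathbb E\,\phi(F,\mathbb EF).$$
Among functions $g$ of a random variable $X$, the quantity $\mathbb E\,\phi(F,g(X))$ is minimized by $\mathbb E[F|X]$.

**Definition (LSI).** The measure $\pi$ satisfies $\alpha$-LSI if $H_\pi(\rho)\le\frac1{2\alpha}\int|\nabla\log(\rho/\pi)|^2d\rho$ for all $\rho$.

Let $P_s=e^{s\Delta/2}$ be the Brownian semigroup, let $\nu_s(x,y)$ be its symmetric kernel, and put $\pi_s=P_s\pi$. Let $T_s(x,y)$ be the transition density of the Langevin diffusion with generator $\frac12(\Delta-\nabla f\cdot\nabla)$. None of the following classical facts involves curvature.

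**Fact 1** (Grigor'yan, 2009, Ch. 11). If the measure $e^{-U}$ gives the balls $B(o,r)$ mass $e^{O(1+r^2)}$, then the diffusion generated by $\frac12(\Delta-\nabla U\cdot\nabla)$ does not explode.

Our potentials grow at most quadratically and $\int e^{-f}=1$, so Fact 1 applies to $U=0$, $f$ and $2f$.

**Fact 2** (Davies, 1989). If $|\nabla\psi|\le\lambda$ and $u,v\ge0$, then
$$\iint u(x)v(y)e^{\psi(y)-\psi(x)}\nu_s(x,y)\le e^{\lambda^2s/2}\|u\|_2\|v\|_2 .$$

**Fact 3** (Gross, 1975). Under $\alpha$-LSI, with $p=1+e^{-\alpha s/2}$,
$$\iint a(x)b(y)\pi(x)T_s(x,y)\le\|a\|_{L^p(\pi)}\|b\|_{L^p(\pi)}.$$

## 3 The Riemannian Proximal Sampler

The algorithm of Guan et al. (2025) alternates between two oracles.

- **Step 1 (Manifold Brownian Increment, MBI).** Draw $y_k\sim\nu_\eta(x_k,\cdot)$.
- **Step 2 (Riemannian Heat Kernel, RHK).** Draw $x_{k+1}$ with density proportional to $e^{-f}\nu_\eta(\cdot,y_k)$.

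This is the two-block Gibbs sampler for $\Pi_\eta(x,y)=\pi(x)\nu_\eta(x,y)$. We write $\rho_k$ for the law of $x_k$.

## 4 Curvature-free Convergence Rates

### 4.1 Rates with Exact Oracles

The main result is proved in Appendix A.

**Theorem 1.** *Let $\pi$ satisfy $\alpha$-LSI. For every $\eta>0$ and every $\rho_0$,*
$$H_\pi(\rho_k)\le\frac{H_\pi(\rho_0)}{(1+\alpha\eta_*)^{2k}}$$
*holds in each of the following cases.*

*(a) $|\nabla f|\le G$, and $\eta_*=c\,\tau/\log\frac e{\alpha\tau}$ with $\tau=\min\{\eta,G^{-2},\alpha^{-1}\}$.*

*(b) $\|\nabla^2f\|_{\rm op}\le\Lambda$ and $|\Delta f|\le\Lambda$, and $\eta_*=c\min\{\eta,\Lambda^{-1},\alpha^{-1}\}$. For $L$-smooth $f$ one may take $\Lambda=Ld$.*

*The same bounds hold for the Rényi divergence of order 2.*

The theorem exchanges the hypothesis on $M$ for one on $f$. On a compact manifold both hypotheses hold for some finite $G$ and $\Lambda$. Guan et al. already assume that $f$ is Lipschitz when they implement their oracles on the sphere. We have not optimized $c$, and (1) remains the better bound when $K$ is small.

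**Example.** Fix $f$ on the torus $(\mathbb R/2\pi\mathbb Z)^2$ and use the metrics $e^{2\sin jx}dx^2+e^{-2\sin jx}dy^2$, $j\in\mathbb N$. The measure $\pi$ does not depend on $j$, and $\alpha$ and $G$ change by bounded factors. The curvature at $x=0$ is $-2j^2$. The iteration count from (1) therefore grows like $j^2$, while that from Theorem 1(a) stays bounded.

We prove Theorem 1 through a two-block factorization of entropy for $\Pi_\eta$. Such factorizations are an established tool for Gibbs samplers; see Ascolani et al. (2024) and Caputo and Salez (2024), who obtain them from convexity or curvature. The difficulty without curvature is that Brownian motion can travel arbitrarily far in a fixed time, so $\pi_s$ need not be comparable to $\pi$.

In case (a), we show that a large change in $f$ at time $s$ forces doubly exponentially larger changes at times $2s,4s,\dots$, unless entropy is dissipated. This permits a comparison with the Langevin diffusion. The comparison borrows from Holley and Stroock (1987) and from the use of Girsanov's theorem to study hypercontractivity (Cattiaux, 2005). In case (b), we transport test functions along the gradient flow of $f$.

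### 4.2 Matching Lower Bounds

The next result is proved in Appendix B.

**Theorem 2.** *In each case below there are $M$, $f$ and $\rho_0$ such that $\pi$ satisfies $\alpha$-LSI, $H_\pi(\rho_0)=\log2$, and the stated bound holds for all $k$.*

*(a) Let $G^2/\alpha\ge C$ and $\eta\le G^{-2}(G^2/\alpha)^{1/4}$. One can have $d=2$, $|\nabla f|\le G$ and*
$$H_\pi(\rho_k)\ge\tfrac12\exp\Big(-\frac{Ck\alpha}{G^2\log(G^2/\alpha)}\Big).$$

*(b) Let $d\ge3$ and $\eta>0$, and let $L/\alpha$ exceed a threshold depending only on $d$. One can have $0\preceq\nabla^2f\preceq L$ and*
$$H_\pi(\rho_k)\ge\tfrac12\exp\Big(-\frac{Ck\alpha}{Ld}\Big).$$

In these ranges, Theorem 1(a) is thus sharp for $\eta\ge G^{-2}$, and Theorem 1(b) is sharp for $\eta\ge1/(Ld)$. We do not claim sharpness for smaller steps. Letting $L\to\infty$ in (b) shows that the curvature assumption in (1) cannot be dropped without some replacement.

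## 5 Implementation of the RHK Oracle via Brownian Increments

Step sizes of order $G^{-2}$, up to a logarithm, can be implemented without evaluating the heat kernel. Given $y$, draw $x\sim\nu_\eta(y,\cdot)$ with the MBI oracle and accept it with probability $\min\{1,e^{f(y)-f(x)-1}\}$. If $m$ consecutive trials fail, return $y$. The following is proved in Appendix C.

**Theorem 3.** *Let $\pi$ satisfy $\alpha$-LSI, $|\nabla f|\le G$, $\rho_0\le\mathsf M\pi$ and $0<\varepsilon<1$. Put $\mathsf L=\log\big(\mathsf M(e+G^2/\alpha)/\varepsilon\big)$. For suitable $\eta$ and $m$, the sampler with this implementation reaches total variation error $\varepsilon$ using at most $C(1+G^2/\alpha)\mathsf L^4$ calls to the MBI oracle and evaluations of $f$.*

Gopi et al. (2022) proved a dimension-free bound of this type for regularized convex potentials in Euclidean space.

## 6 Conclusion

For Lipschitz and for smooth potentials, the Riemannian Proximal Sampler converges at a rate that does not involve curvature, and the rates obtained are optimal at the natural step sizes. Theorem 3 treats Brownian increments as an oracle; the cost of simulating them can still depend on the geometry. The exact rate for Lipschitz potentials when $\eta\ll G^{-2}$ is left open.

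## Appendix A. Proof of Main Theorem

Section A.1 reduces the theorem to an entropy factorization with a small additive defect. Section A.2 sets up that inequality on path space. Sections A.3 and A.4 prove it in the two cases.

### A.1 Entropy Factorization

For a pair $(X,Y)$ in $M\times M$ and a function $F(X,Y)\ge0$ of finite entropy, put
$$\mathcal E(F)=\mathbb E\,\phi(F,\mathbb E[F|X])+\mathbb E\,\phi(F,\mathbb E[F|Y]).$$
The first lemma is a case of the duality of Carlen and Cordero-Erausquin (2009).

**Lemma 4.** *Let $0<\gamma\le\frac12$, $p=2-\gamma$ and $\beta\ge0$. The following are equivalent.*

1. *$\gamma(\operatorname{Ent}F-\beta\,\mathbb EF)\le\mathcal E(F)$ for all $F=a(X)b(Y)$ with $0\le a,b\in C_c^\infty$.*
2. *$\mathbb E[a(X)b(Y)]\le e^{\gamma\beta/p}\|a(X)\|_p\|b(Y)\|_p$ for all $a,b\ge0$.*
3. *The inequality in 1 holds for all $F\ge0$ of finite entropy.*

**Proof.** Normalize $\mathbb EF=1$. Let $Q$ have density $F$, and put $g=\mathbb E[F|X]$ and $h=\mathbb E[F|Y]$. The inequality in 1 then reads $\operatorname{Ent}g+\operatorname{Ent}h\le p\operatorname{Ent}F+\gamma\beta$. For $F=ab$, the entropy inequality gives
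$$\operatorname{Ent}F=\mathbb E_Q\log a+\mathbb E_Q\log b\le\log(\|a\|_p\|b\|_p)+(\operatorname{Ent}g+\operatorname{Ent}h)/p .$$
So 1 implies 2, by density and Fatou's lemma. Applying 2 to $g^{1/p}$ and $h^{1/p}$ gives $\mathbb E_Q[(gh)^{1/p}/F]\le e^{\gamma\beta/p}$, and Jensen's inequality yields 3. Clearly 3 implies 1. ∎

The defect is removed by the classical Rothaus-type tightening argument.

**Lemma 5.** *Suppose these conditions hold for $\Pi_t$, for some $t\le\eta$, with $\beta=\frac1{10}$. Then each half-step of the sampler divides the KL divergence and the order-2 Rényi divergence by at least $1+\gamma/20$.*

**Proof.** Condition 2 passes from $\Pi_t$ to $\Pi_\eta$, because $\|P_{\eta-t}b\|_{L^p(\pi_t)}\le\|b\|_{L^p(\pi_\eta)}$. Under $\Pi_\eta$, put $Aa=\mathbb E[a(X)|Y]$ and $\epsilon=\frac1p-\frac12\in[\frac\gamma4,\frac16]$. Then $\|A\|_{p\to p'}\le e^{\epsilon/5}$, where a prime denotes the conjugate exponent.

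If $a$ is supported on a set of probability at most $\frac12$, Hölder's inequality gives
$$\|Aa\|_2\le e^{\epsilon/5}2^{-\epsilon}\|a\|_2\le e^{-0.49\epsilon}\|a\|_2 .$$
We have $\|a\|_2^2-\|Aa\|_2^2=\frac12\mathbb E(a(X)-a(X'))^2$, where $X,X'$ are conditionally independent copies given $Y$. This form dominates the sum of its values at the positive and negative parts of $a-\operatorname{median}(a)$. Hence $\|Aa\|_2\le e^{-0.49\epsilon}\|a\|_2$ for every centered $a$.

Let $\frac1q=\frac12-\frac\epsilon{10}$, so that $q-1\le e^{\epsilon/2}$. For centered $a$,
$$(q-1)\|Aa\|_q^2\le e^{\epsilon/2}\|Aa\|_2^{1.8}\|Aa\|_{p'}^{0.2}\le\|a\|_2^2 .$$
For $q\ge2$, every $\xi\in L^q$ satisfies $\|\xi\|_q^2\le(\mathbb E\xi)^2+(q-1)\|\xi-\mathbb E\xi\|_q^2$ (Bakry et al., 2014, §6.2). Therefore $\|A\|_{2\to q}\le1$. Equivalently, $\mathbb E[ab]\le\|a\|_2\|b\|_{q'}$, where $2/q'=1+\epsilon/5$. The same holds with $X$ and $Y$ exchanged.

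Let $\rho=g\pi$ and $h=Ag$. Taking $a=g^{1/2}$ and $b=h^{1/q'}$, and using Jensen's inequality as in Lemma 4, gives $(1+\epsilon/5)\operatorname{Ent}h\le\operatorname{Ent}g$. Also $\|h\|_2\le\|g\|_{q'}\le\|g\|_2^{1-\epsilon/5}$, which is the Rényi bound. The second half-step is symmetric. ∎

### A.2 Reweighted Brownian Paths

Let $\mathbb P$ be the law of Brownian motion $(X_s)_{s\le t}$ with $X_0\sim\pi$, with expectation $\mathbb E$ and filtration $(\mathcal F_s)$. Fix $F=a(X_0)b(X_t)$ with $0\le a,b\in C_c^\infty$ and $\mathbb EF=1$. Put
$$Q=F\,\mathbb P,\qquad\mathcal H=\operatorname{Ent}F,\qquad\mathcal E=\mathcal E(F).$$
By Lemmas 4 and 5, it suffices to find $t\le\eta$ and $\gamma$ of the order claimed for $\alpha\eta_*$ such that
$$\gamma\,(\mathcal H-\tfrac1{10})\le\mathcal E\quad\text{for all such }F.\tag{2}$$

Define the bounded functions $a_s=P_s(a\pi)/\pi_s$, $b_s=P_{t-s}b$ and $h_s=a_sb_s$. Under $Q$, the law of $X_s$ is $\mu_s=h_s\pi_s$. For $r<s$, the $Q$-law of $(X_r,X_s)$ has density $a_r(X_r)b_s(X_s)$ relative to its $\mathbb P$-law. Its log-likelihood ratios against the laws with densities $h_r(X_r)$ and $h_s(X_s)$ are, respectively,
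$$\ell^+_{r,s}=\log\frac{b_s(X_s)}{b_r(X_r)},\qquad \ell^-_{r,s}=\log\frac{a_r(X_r)}{a_s(X_s)}.$$
The first of those reference laws is $\mu_r(x)\nu_{s-r}(x,y)$.

The $Q$-means of $\ell^\pm$ are finite KL divergences and are additive over intervals. Moreover $\mathbb E_Q(\ell^+_{0,t}+\ell^-_{0,t})=\mathcal E$ and $\log F=\log h_s(X_s)+\ell^-_{0,s}+\ell^+_{s,t}$. Hence
$$0\le\mathbb E_Q\ell^\pm_{r,s}\le\mathcal E,\qquad\mathcal H-\mathcal E\le H_{\pi_s}(\mu_s)\le\mathcal H.\tag{3}$$
Since $x|\log x|\le x+\phi(x,1)$, every event $A$ with $Q(A)=q>0$ satisfies
$$\mathbb E_Q\big[|\ell^\pm_{r,s}|\,\big|\,A\big]\le1+\mathcal E/q,\qquad\mathbb E_Q\big[|\log h_s(X_s)|\,\big|\,A\big]\le1+\mathcal H/q.\tag{4}$$
Finally, write $D_s=f(X_s)-f(X_0)$ and $V_s=\log(\pi/\pi_s)(X_s)$.

### A.3 Lipschitz Potentials

Assume (a), with $G>0$, and take $t=\tau/40$. Fact 2 gives
$$\mathbb Ee^{\lambda D_s}\le e^{(\lambda+1/2)^2G^2s/2}\quad(\lambda\in\mathbb R),\qquad\mathbb Ee^{-V_s}=\int\pi_s^2/\pi\le e^{G^2s/4}.\tag{5}$$
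Also $\mathbb Ee^{V_s}=1$. As $F$ is bounded, $D_s$ and $V_s$ are $Q$-integrable.

Let $n=2^J\ge2$, to be chosen later, and put $\delta=e^{-n}$ and $\varrho=\mathcal E+\delta(1+\mathcal H)$.

**Lemma 6.** *If $0<s\le t/n$, then $\mathbb E_Q(|D_s|-17)_+\le4\varrho$.*

**Proof.** Fix $A\in\mathcal F_s$ with $q=Q(A)>0$. A bar denotes $\mathbb E_Q[\,\cdot\,|A]$. Put
$$\Xi=\max\Big\{1+\frac{\mathcal E}q,\ \Big(\frac{1+\mathcal H}q\Big)^{1/n}\Big\},$$
so that $\log(1/q)\le n\Xi$.

**Step 1: $V$ controls $D$.** Let $0<r\le t$. Apply Fact 2 with $u=\sqrt{\mu_0}$, $v=\sqrt{\mu_r}$ and $\psi=(\theta+\frac12)f$. Since
$$\log\frac{\mu_r(X_r)}{\mu_0(X_0)}=\ell^+_{0,r}-\ell^-_{0,r}-V_r-D_r,$$
we obtain
$$\mathbb E_Q\exp\Big(\theta D_r-\tfrac12V_r-\tfrac12(\ell^+_{0,r}+\ell^-_{0,r})\Big)\le e^{(\theta^2+1/4)G^2r}.$$
Restrict the expectation to $A$, use Jensen's inequality and (4), and take $\theta=\bar D_r/(2G^2r)$. This gives
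$$\bar D_r^{\,2}\le2G^2r\,(\bar V_r+3\Xi+2n\Xi).\tag{6}$$

**Step 2: later values of $D$ control $V$.** Let $s\le r\le t/2$. By the Markov property, $\mathbb E[e^{D_r-D_{2r}}|\mathcal F_r]=e^{-V_r}$. Therefore
$$\mathbb E_Q\big[\exp(V_r+D_r-D_{2r}-\ell^+_{r,2r})\,\big|\,\mathcal F_r\big]\le1.$$
Since $A\in\mathcal F_r$, Jensen's inequality and (4) give
$$\bar V_r\le\bar D_{2r}-\bar D_r+\Xi.\tag{7}$$
For any $r\le t$ we also have $V_r=\log h_r(X_r)+\log(\pi/\mu_r)(X_r)$ and $\mathbb E_Q(\pi/\mu_r)(X_r)\le1$. Hence
$$\bar V_r\le1+\mathcal H/q+\log(1/q)\le\Xi^n.\tag{8}$$

**Step 3: iteration.** Put $x_j=|\bar D_{2^js}|$ for $0\le j\le J$. We have $2G^2\,2^js\le2^j/(20n)$, so (6)–(8) yield
$$20x_j^2\le x_{j+1}+x_j+4\cdot2^j\,\Xi\quad(j<J),\qquad20x_J^2\le\Xi^n+4n\Xi .$$
Suppose $x_0\ge2\Xi$. Whenever $j<J$ and $x_j\ge(2\Xi)^{2^j}$, we have $x_j\ge2^j\Xi$, and so $x_{j+1}\ge20x_j^2-5x_j\ge x_j^2$. By induction $x_J\ge(2\Xi)^n$. Then $20x_J^2\le5x_J$, which is impossible. Thus $x_0<2\Xi$.

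By Young's inequality, $q^{1-1/n}(1+\mathcal H)^{1/n}\le e^2q+\delta(1+\mathcal H)$. Consequently $|\mathbb E_Q[D_s;A]|\le17q+2\varrho$. Apply this to $A=\{D_s>17\}$ and to $A=\{D_s<-17\}$. ∎

**Proof of Theorem 1(a).** Fix $s=t/(2n)$.

**Step 1: the Langevin kernel.** Put $Z(x,y)=T_s(x,y)/\nu_s(x,y)$. By reversibility, $\pi(x)Z(x,y)=\pi(y)Z(y,x)$. Girsanov's theorem and Jensen's inequality give
$$\int Z(x,y)^r\nu_s(x,y)\,dy\le e^{r(r-1)G^2s/8}\qquad\text{for }r\notin(0,1).$$
Let $\Upsilon=(Z-e)_++(\frac1{eZ}-1)_+$. Using $G^2s\le1/(80n)$ and $r=\pm2n,-1$, we get for every $x$
$$\int\Upsilon\,\nu_s(x,y)\,dy\le2\delta,\qquad\int Z^{-1}\nu_s(x,y)\,dy\le1.1.\tag{9}$$
Let $\lambda=e^{35}$, and let $\hat Z$ be $Z$ clipped to $[e^{-1},\lambda]$. Then $|Z-\hat Z|\le\Upsilon$ and $e^{|\log(\hat Z/Z)|}\le1+\Upsilon$. Evaluating at $(X_0,X_s)$, the entropy inequality and (3) give
$$\mathbb E_Q|\log(\hat Z/Z)|\le\mathcal E+2\delta.\tag{10}$$

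Let $\Gamma=Z\,\Pi_s$ be the stationary two-time law of the Langevin diffusion. Put $F_s=a(X_0)b_s(X_s)$ and $F'=F_s\hat Z/Z$. For functions $g\ge0$ and $\omega>0$, expanding $\phi$ gives
$$\mathbb E_\Gamma\phi(F',g\omega)=\mathbb E\big[\hat Z\phi(F_s,g)\big]+\mathbb E_Q\Big[\hat Z\log\frac{\hat Z}{\omega Z}\Big]+\mathbb E\big[g(\omega Z-\hat Z)\big].\tag{11}$$
Take $\omega=1$ and the constant $g=\mathbb E_\Gamma F'\le\lambda$. Since $\operatorname{Ent}F_s\ge\mathcal H-\mathcal E$ by (3), the bounds (9) and (10) show that
$$e^{-1}\mathcal H-C\varrho\le\operatorname{Ent}_\Gamma F'<\infty.\tag{12}$$
Taking $\omega=1$ and $g=h_0(X_0)$ gives
$$\mathbb E_\Gamma\phi(F',h_0(X_0))\le C\varrho.\tag{13}$$

**Step 2: conditioning on $X_s$.** Now take $g=h_s(X_s)$ and
$$\omega(y)=\frac{\mathbb E[\min(Z,\lambda)\,|\,X_s=y]}{\mathbb E[Z\,|\,X_s=y]}\le1.$$
The last term of (11) is then nonpositive, so
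$$\mathbb E_\Gamma\phi\big(F',(h_s\omega)(X_s)\big)\le C\varrho+\lambda\int\log(1/\omega)\,d\mu_s.\tag{14}$$
Put $\chi(y,x)=\exp\big(-(f(x)-f(y)-34)_+\big)$ and $\omega_0(y)=\int\chi(y,x)\nu_s(y,x)\,dx$. By reversibility,
$$\omega(y)=\int\min\{Z(y,x),\lambda e^{f(y)-f(x)}\}\,\nu_s(y,x)\,dx\ge\int\min\{Z(y,x),e\}\,\chi(y,x)\,\nu_s(y,x)\,dx .$$
By (9) this implies $1-\omega\le2\delta+e(1-\omega_0)$. With the Cauchy–Schwarz inequality it also implies $\omega_0^2\le2\omega$. We use the first bound when $\omega_0\ge0.95$, in which case $1-\omega<\frac12$, and the second otherwise. In both cases
$$\log(1/\omega)\le4\delta+C\log(1/\omega_0).$$
Apply the entropy inequality to $\log(\chi/\omega_0)$ and the $Q$-law of $(X_s,X_{2s})$. By (3), and by Lemma 6 at times $s$ and $2s$,
$$\int\log(1/\omega_0)\,d\mu_s\le\mathcal E+\mathbb E_Q(D_{2s}-D_s-34)_+\le9\varrho .$$
So the right side of (14) is at most $C\varrho$.

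**Step 3: conclusion.** By Fact 3 and Lemma 4 with $\beta=0$, the quantity $(1-e^{-\alpha s/2})\operatorname{Ent}_\Gamma F'$ is at most the sum of the left sides of (13) and (14). Together with (12), this gives
$$\alpha s\,\mathcal H\le C_0\big(\mathcal E+e^{-n}(1+\mathcal H)\big)$$
for a universal $C_0\ge1$. Let $n\ge2$ be the least power of two with $C_0e^{-n}\le\alpha t/(40n)=\alpha s/20$. Then $n\le C\log\frac e{\alpha\tau}$, and (2) holds with $\gamma=\alpha t/(4C_0n)$. ∎

### A.4 Smooth Potentials

Assume (b) and take $t=\min\{\eta,\Lambda^{-1},\alpha^{-1}\}$. By Fact 1 with $U=2f$, the Girsanov exponential
$$\exp\Big(-D_s+\tfrac12\int_0^s(\Delta f-|\nabla f|^2)(X_r)\,dr\Big)$$
has mean one from every starting point. Hence
$$v_s:=\log(\pi_s/\pi)+\Lambda s/2\ge0.\tag{15}$$

**Lemma 7.** *For $0<s\le t$ and every smooth $\psi\in L^2$,*
$$s\int|\nabla f|^2\psi^2\le C\int\big(v_s\psi^2+s|\nabla\psi|^2\big).$$

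**Proof.** Since $M$ is complete, cutoff functions reduce the claim to $\psi\in C_c^\infty$. The heat equation for $\pi_r$ and the bound $\Delta f\le\Lambda$ give
$$\partial_rv+\nabla f\cdot\nabla v\ge\tfrac12\big(\Delta v+|\nabla v|^2+|\nabla f|^2\big).$$
Let $\Phi_r$ be the flow of $\nabla f$, which is complete because $|\nabla f|$ grows at most linearly. Put $\psi_r=\psi\circ\Phi_{s-r}$, so that $\partial_r\psi_r=-\nabla f\cdot\nabla\psi_r$. Integrating by parts and using $v\ge0$,
$$\frac d{dr}\int v_r\psi_r^2=\int(\partial_rv+\nabla f\cdot\nabla v+v\Delta f)\psi_r^2\ge\frac12\int\big(|\nabla f|^2\psi_r^2-|\nabla\psi_r|^2\big)-\Lambda\int v_r\psi_r^2 .$$
Multiply by $e^{\Lambda r}$, integrate over $(0,s)$, and discard the nonnegative initial term. For $|r|\le1/\Lambda$, the map $\Phi_r$ changes lengths, volumes and $|\nabla f|$ by factors in $[e^{-1},e]$. A change of variables finishes the proof. ∎

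We first prove the factorization with a large defect.

**Lemma 8.** $\alpha t\,\mathcal H\le C(1+\mathcal E)$.

**Proof.** Put $u_s=P_s(a\pi)$, so that $\mu_s=u_sb_s$. Under $Q$, the process is Brownian motion with drift $\nabla\log b_s$. The process $b_s(X_s)$ is a bounded $\mathbb P$-martingale. Likewise, $u_s(X_s)$ is a bounded martingale for Brownian motion run backward from the finite measure with density $b$. Itô's formula for $x\log x$ gives the identities of Föllmer (1985):
$$\frac12\int_0^t\!\!\int|\nabla\log b_r|^2d\mu_rdr=\mathbb E_Q\ell^+_{0,t}\le\mathcal E,$$
$$U_s:=\frac12\int_0^s\!\!\int|\nabla\log u_r|^2d\mu_rdr=\mathbb E_Q\log\frac{u_0(X_0)}{u_s(X_s)}<\infty .$$
Set $I_s=\int|\nabla\log\mu_s|^2d\mu_s$, $B_s=\int|\nabla f|^2d\mu_s$ and $\mathcal B=\int_0^tB_s\,ds$. Then $\int_0^tI_s\,ds\le4(U_t+\mathcal E)$.

We have $\partial_s\mu_s=-\operatorname{div}(\mu_s\xi_s)$ with $\xi_s=\frac12\nabla\log(b_s/u_s)$, and $\int_0^t\int|\xi_s|^2d\mu_s\,ds\le U_t+\mathcal E$. So for compactly supported 1-Lipschitz $\varphi$, the norm $\|\varphi\|_{L^2(\mu_s)}$ varies by at most $\sqrt{t(U_t+\mathcal E)}$ over $[0,t]$. Apply this to $\min\{|\nabla f|/\Lambda,(R-d(o,\cdot))_+\}$ and let $R\to\infty$. This gives
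$$\sqrt{B_r}\le\sqrt{B_s}+\Lambda\sqrt{t(U_t+\mathcal E)}\qquad(0\le r,s\le t).\tag{16}$$
In particular $\mathcal B<\infty$, since $\mu_0$ has compact support.

Itô's formula under $Q$ now gives $\mathbb E_QD_s\le\Lambda t/2+\sqrt{2\mathcal E\mathcal B}$. Moreover
$$\log\frac{u_0(X_0)}{u_s(X_s)}=\ell^-_{0,s}+D_s-v_s(X_s)+\Lambda s/2 .$$
Therefore, for all $s\le t$,
$$U_s+\int v_s\,d\mu_s\le\mathcal W:=1+\mathcal E+\sqrt{2\mathcal E\mathcal B},$$
and both terms on the left are nonnegative.

Choose $s\in(t/2,t)$ with $tI_s\le16\mathcal W$. Lemma 7 with $\psi=\sqrt{\mu_s}$ gives $tB_s\le C\mathcal W$. Then (16) gives $\mathcal B\le C\mathcal W$, which forces $\mathcal W\le C(1+\mathcal E)$. By (3), (15) and the LSI,
$$\mathcal H\le\mathcal E+\tfrac12+H_\pi(\mu_s)\le\mathcal E+\tfrac12+\frac{I_s+B_s}\alpha\le\frac{C(1+\mathcal E)}{\alpha t}.\qquad∎$$

Next we bound a truncated entropy with no defect. Fix $N\ge\max\{4,1/(\alpha t)\}$. For $m>0$ and $x\ge0$ let
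$$\psi_m(x)=\Big|\int_m^x\sqrt{\min\{N,1+\log_+(r/m)\}}\,dr\Big|.$$
This function is convex and $\sqrt N$-Lipschitz, and $\psi_m(x)\ge|x-m|$. Elementary estimates give
$$\psi_m(x)^2\asymp(x-m)^2\min\{N,1+\log_+\tfrac xm\},\qquad\phi(x^2,m^2)\asymp(x-m)^2(1+\log_+\tfrac xm).\tag{17}$$

**Lemma 9.** $\mathbb E\,\psi_1(\sqrt F)^2\le CN\mathcal E$.

**Proof.** Put $w_r=P_{t-r}\sqrt{h_t}$, which is bounded. The inequality $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$ gives
$$\int_0^t\!\!\int|\nabla w_r|^2d\pi_r\,dr=\mathbb E\big(w_t(X_t)-w_0(X_0)\big)^2\le\mathbb E\big(\sqrt{h_t}(X_t)-\sqrt{h_0}(X_0)\big)^2\le2\mathcal E .$$
It follows that $\mathbb E(\sqrt F-w_0(X_0))^2\le6\mathcal E$. By (15), also $\int_0^t\int|\nabla w_r|^2d\pi\,dr\le4\mathcal E$.

Choose $s\in(0,t)$ with $\int|\nabla w_s|^2d\pi\le4\mathcal E/t$, and let $m^2=\int w_s^2\,d\pi$. By (15), $m\le2$. Put $\zeta_r=\psi_m(w_r)$, and let $\|\cdot\|$ be the $L^2(\pi)$ norm. The LSI and (17) give
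$$\|\zeta_s\|^2\le C\operatorname{Ent}_\pi(w_s^2)\le CN\mathcal E.$$

We carry this bound back to time $0$. The integrations by parts below are justified by cutoffs, since $\zeta_r$ is bounded and $\nabla\zeta_r\in L^2(dr\,d\pi)$. The identity
$$\int\zeta^2|\nabla f|^2d\pi=\int(\zeta^2\Delta f+2\zeta\nabla\zeta\cdot\nabla f)\,d\pi$$
implies $\|\zeta\nabla f\|\le2\|\nabla\zeta\|+\sqrt\Lambda\|\zeta\|$. Convexity of $\psi_m^2$ gives $-\partial_r\zeta_r^2\le\frac12\Delta\zeta_r^2$. Hence
$$-\frac d{dr}\|\zeta_r\|^2\le\int\zeta_r\nabla\zeta_r\cdot\nabla f\,d\pi\le3N\|\nabla w_r\|^2+\Lambda\|\zeta_r\|^2 .$$
Grönwall's inequality yields $\|\zeta_0\|^2\le CN\mathcal E$. As $\psi_m$ is $\sqrt N$-Lipschitz, we get $\mathbb E\,\psi_m(\sqrt F)^2\le CN\mathcal E$.

It remains to replace $m$ by $1$. We have $(1-m)^2\le\mathbb E(\sqrt F-m)^2\le CN\mathcal E$. Treating $x\le4$ and $x>4$ separately in (17) shows that $\psi_1(x)\le C(\psi_m(x)+|1-m|)$. ∎

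**Proof of Theorem 1(b).** By Lemma 9 and (17),
$$\mathbb E[\phi(F,1);F\le e^N]\le CN\mathcal E,\qquad\mathbb E[F;F\ge e^{N/2}]\le C\mathcal E.$$
Let $\Psi(x)=x^2/(x+e^N)$ and $F'=\Psi(F)$. The second bound gives $\mathbb EF'\le e^{-N/2}+C\mathcal E$. Since $0\le\Psi'\le1$ and $\Psi'(r)/\Psi(r)\le2/r$,
$$\phi(\Psi(x),\Psi(y))=\int_y^x(\Psi(x)-\Psi(r))\frac{\Psi'(r)}{\Psi(r)}\,dr\le2\phi(x,y).$$
Thus $\mathcal E(F')\le2\mathcal E$. By Lemma 4, the inequality of Lemma 8 extends from products to $F'$, so
$$\alpha t\operatorname{Ent}F'\le C\big(\mathbb EF'+\mathcal E(F')\big)\le C(e^{-N/2}+\mathcal E).$$
On $\{F>e^N\}$ we have $F'\ge F/2$. As $\mathbb EF'\le1$, it follows there that $\phi(F',\mathbb EF')\ge\phi(F/2,1)\ge c\,\phi(F,1)$. Adding the two ranges of $F$,
$$\mathcal H\le CN\mathcal E+\frac C{\alpha t}e^{-N/2}.$$
Take $N=C_1/(\alpha t)$ with $C_1$ a large universal constant. The last term is then at most $\frac1{10}$, and (2) holds with $\gamma=c\,\alpha t$. ∎

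## Appendix B. Proof of Theorem 2

### B.1 Manifolds with a Neck

Let $n=d-1$. Let $W$ and $f$ be smooth even functions on $\mathbb R$, with $W$ bounded above; here $f$ is not normalized. Give $M=\mathbb R\times\mathbb T^n$ the complete metric
$$dx^2+\sigma^2e^{2W(x)/n}|d\theta|^2.$$
The $x$-coordinate of Brownian motion has generator $\frac12(\partial^2+W'\partial)$. The Hessian of $f$ has eigenvalues $f''$ and $f'W'/n$. The target is the product of the uniform law on $\mathbb T^n$ with
$$p=e^{W-f}/(2Z),\qquad Z=\int_0^\infty e^{W-f}.$$

For small $\sigma$, tensorization shows that $\pi$ inherits the LSI constant of $p$. By Bobkov and Götze (1999), that constant is at least $c/\mathcal K$, where
$$\mathcal K=\sup_{x>0}\ \bar p(x)\log\frac1{\bar p(x)}\int_0^x\frac1p,\qquad\bar p(x)=\int_x^\infty p .$$

Let $q$ be the probability that Brownian motion started from $\pi$ hits $\{x=0\}$ by time $\eta$. Put $S=\operatorname{sign}(x)$ and $\rho_0=(1+S)\pi$, so that $H_\pi(\rho_0)=\log2$. With $A$ as in Lemma 5, the transition operator is $A^*A$, and $\|AS\|_2\ge\mathbb E[S(X_0)S(X_\eta)]\ge1-2q$. If $q\le\frac14$, the spectral theorem and Jensen's inequality give $\int S\,d\rho_k\ge(1-2q)^{2k}$. Pinsker's inequality then gives
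$$H_\pi(\rho_k)\ge\tfrac12e^{-16kq}.\tag{18}$$

To bound $q$, fix $R>0$. Put
$$\Theta(x)=\int_x^Re^{-W(y)}\int_y^Re^{W(z)}\,dz\,dy\quad\text{on }[0,R],$$
and $\Theta=0$ beyond $R$. The $C^1$ function $u=\eta/2+\Theta$ satisfies $\frac12(u''+W'u')\le\frac12\le u/\eta$. So $e^{-s/\eta}u(|x_s|)$ is a supermartingale until the hitting time, and
$$q\le e\,\frac{\eta/2+\mathbb E_\pi\Theta(|x|)}{\Theta(0)}.\tag{19}$$
Define
$$m_R=\int_0^Re^W,\qquad\mathcal S=\int_0^Re^{-W},\qquad\mathcal J=\int_0^Re^{-f(x)}\int_x^Re^{W(x)-W(y)}\,dy\,dx .$$
If $W$ is nondecreasing on $[0,R]$, splitting at $R/2$ gives $\Theta(0)\ge m_R\mathcal S/4$. Then (19) yields
$$q\le\frac C{Z\mathcal S}\Big(\frac{\eta Z}{m_R}+\mathcal J\Big).\tag{20}$$

Changing $W$ and $f$ by at most $1$ uniformly changes the right side of (19) by a bounded factor. The same is true of the LSI constant (Holley and Stroock, 1987). We may therefore compute with piecewise smooth functions and smooth them afterwards. By rescaling the metric, we may also assume $G=1$ in (a) and $L=1$ in (b).

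### B.2 Lipschitz Potentials

Take $n=1$, $f=|x|$ and $R$ large. Define $W(0)=0$ and
$$W'(x)=2+Re^{-x/2}\ \text{ on }(0,R),\qquad W'(x)=R-x\ \text{ on }(R,\infty).$$
Mollification preserves $|f'|\le1$.

The function $W-f$ has slope at least $1$ on $(0,R)$ and slope $-1-z$ at $R+z$. Its value at $R$ is $3R+O(1)$. Hence $Z\asymp e^{3R}$. Directly from the definition of $W$,
$$m_R\ge ce^{4R},\qquad\mathcal S\ge c/R,\qquad\int_0^Re^{f-W}\le C/R .$$
For $z\ge0$,
$$\bar p(R+z)\asymp\frac{e^{-z-z^2/2}}{1+z},\qquad\int_R^{R+z}\frac1p\le\frac{Ce^{z+z^2/2}}{1+z}.$$
Thus $\mathcal K\le CZ/R+C$, and $\pi$ satisfies $\alpha$-LSI with $\alpha=c_1Re^{-3R}$ for a universal $c_1$. Every sufficiently small $\alpha$ arises in this way, with $R\asymp\log(1/\alpha)$.

On $(0,R)$ we have $|(1/W')'|\le\frac14$, so $(-e^{-W}/W')'\ge\frac34e^{-W}$. This gives
$$\mathcal J\le\frac43\int_0^R\frac{e^{-x}}{W'(x)}\,dx\le\frac3R.$$
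By (20), $q\le C\alpha(\eta e^{-R}+1/R)$, which is at most $C\alpha/R$ when $\eta\le\alpha^{-1/4}$. Now (18) proves (a).

### B.3 Smooth Potentials

Take $n\ge2$, $f=x^2/2$ and
$$W=n\log(\epsilon+\min\{|x|,R\}),\qquad0<\epsilon\le1\le R.$$
We smooth $W$ by multiplying $W'$ by a cutoff that vanishes near $0$ and $\pm R$. This preserves $0\le xW'\le n$, so $0\preceq\nabla^2f\preceq1$. We have
$$\mathcal J\le\int_0^\infty e^{-x^2/2}\,\frac{1+x}{n-1}\,dx\le\frac9d .$$
The constant $Z$ is bounded above and below in terms of $n$ only, while $m_R\ge R^{n+1}/(n+1)$. Fix $R$ so large that $\eta Z/m_R\le1/d$ for all $\epsilon$.

Let $C_n$ denote constants depending only on $n$. On $[1,2n]$ we have $C_n^{-1}\le p\le C_n$. For $x\ge2n$ we have $x/2\le-(\log p)'\le x$, and hence
$$\bar p(x)\asymp\frac{p(x)}x,\qquad\int_{2n}^x\frac1p\le\frac4{xp(x)},\qquad\log\frac1{\bar p(x)}\le C_nx^2 .$$
Also $\int_0^11/p\le CZ\mathcal S$. Together these give $\mathcal K\le CZ\mathcal S+C_n$.

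So whenever $Z\mathcal S\ge C_n$, the target satisfies $\alpha$-LSI with $\alpha=c_1/(Z\mathcal S)$ for a universal $c_1$. The product $Z\mathcal S$ is continuous in $\epsilon$, is at most $C_n$ at $\epsilon=1$, and diverges as $\epsilon\to0$. Hence every $\alpha$ below a threshold depending only on $d$ is attained. Finally, (20) gives $q\le C\alpha/d$, and (18) proves (b). ∎

## Appendix C. Proof of Theorem 3

For a large universal constant $C_1$, take $\eta^{-1}=C_1(G^2+\alpha)\mathsf L$ and $m=\lceil C_1\mathsf L\rceil$. We have $H_\pi(\rho_0)\le\log\mathsf M$. By Theorem 1(a) and Pinsker's inequality, the exact chain is within $\varepsilon/2$ of $\pi$ in total variation after
$$k\le C\,C_1\log(C_1)\,(1+G^2/\alpha)\,\mathsf L^3$$
iterations.

Define
$$\xi(y)=\int e^{|f(x)-f(y)|}\,\mathbf 1_{\{|f(x)-f(y)|>1\}}\,\nu_\eta(y,x)\,dx .$$
If $\xi(y)\le\frac12$, each trial is accepted with probability at least $e^{-2}/2\ge\frac1{15}$. Clipping the weight $e^{f(y)-f(x)-1}$ at $1$ removes mass at most $\xi(y)$. The total variation error of one RHK call is therefore at most $15\xi(y)+e^{-m/15}$. This bound is trivially true when $\xi(y)>\frac12$.

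By the Cauchy–Schwarz inequality and a Chernoff bound based on (5),
$$\int\xi\,d\pi_\eta\le\Big(\int\frac{\pi_\eta^2}\pi\Big)^{1/2}\,\mathbb E\big[e^{2|D_\eta|};|D_\eta|>1\big]^{1/2}\le Ce^{-C_1\mathsf L/4}.$$
In the exact chain, every $y_j$ has law at most $\mathsf M\pi_\eta$. Couple the exact and implemented chains until they first differ. The probability that they differ within $k$ iterations is at most
$$k\big(C\mathsf Me^{-C_1\mathsf L/4}+e^{-C_1\mathsf L/15}\big),$$
which is at most $\varepsilon/2$ when $C_1$ is large. Each iteration uses at most $m+1$ MBI calls and $m+1$ evaluations of $f$, which gives the stated count. ∎
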